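# The Worst-Case Error Floor of RC-ALADIN with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine up to absolute constants how far quantized decentralized RC-ALADIN can stay from the optimal solution. Fix a penalty $\rho$ and a quantization level $\Delta$. For $\mu$-strongly convex, $L$-smooth costs in dimension $n\ge2$ with $L/\mu\ge16$, the worst-case limiting error is of order $\max\{\rho/\mu,\sqrt{L/\mu}\}\sqrt n\,\Delta$. Thus no penalty removes the dependence on the condition number. The lower bound holds for every deterministic memoryless averaging rule that has error at most $2\Delta$ per coordinate and commutes with shifts of the quantization lattice. It also holds for every estimate computed from the run. The upper bound follows from a last-iterate inequality that needs no Lipschitz gradient. Under strong convexity and a given bound on the iterates alone, the sharp dependence on small $\Delta$ is $\sqrt\Delta$. Finally, one local clipping step, which needs no additional communication, gives a time-averaged limiting error that is linear in $\Delta$ and independent of $L$.

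## I. Introduction

In decentralized optimization, the nodes of a network minimize the sum of their costs by exchanging messages with their neighbors. When the messages are rounded to a grid of spacing $\Delta$, the iterates generally reach only a neighborhood of the solution. The radius of this neighborhood, the *error floor*, determines how fine the grid must be.

Du, Johansson and Rikos [1] proposed QuDRC-ALADIN, a two-layer method for directed networks. Its outer layer is the Reduced Consensus Augmented Lagrangian Alternating Direction Inexact Newton (RC-ALADIN) method [2]. Its inner layer computes a quantized average in finite time. This paper asks how far the accuracy guarantee of that method can be improved.

**Existing Literature.** Theorem 1 of [1] bounds a quadratic Lyapunov function by a recursion with an additive term proportional to $M_z\Delta$, where $M_z$ is an assumed bound on the iterates. This corresponds to a radius of order $\sqrt\Delta$. Additive terms of order $\Delta$ also appear in the extended version [3] and in the related method [4].

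RC-ALADIN is a Peaceman–Rachford iteration [5]. It is a contraction when the costs are $\mu$-strongly convex and $L$-smooth [6]. At $\rho=\sqrt{\mu L}$, bounded errors are therefore amplified by $O(\sqrt\kappa)$, where $\kappa=L/\mu$, as Pathak and Wainwright showed for FedSplit [7]. At $\rho\le\mu$, the same argument gives only $O(\kappa)$. Without smoothness, Davis and Yin [8] bound the best and the ergodic iterates of the exact iteration. Liu and Hu [9] give sharp last-iterate objective bounds for Douglas–Rachford splitting with arbitrary state errors, under a step-size restriction.

Rounding errors, however, are determined by the iterates, so examples with freely chosen errors do not give lower bounds for a quantizer. Rounding is known to cause cycles in consensus ADMM [10] and in digital filters [11]. We know of no earlier lower bound for quantized RC-ALADIN that grows with $\kappa$ for every penalty.

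**Main Contributions.** Throughout, $\rho$ and $\Delta$ stay fixed during a run.

**A.** For $n\ge2$ and $\kappa\ge16$, we construct two problems that produce the same infinite run, although their solutions are $\Omega(\max\{\rho/\mu,\sqrt\kappa\}\sqrt n\Delta)$ apart (Theorem 1). The construction covers the inner layer of [1] and every other memoryless rule satisfying Assumption 1 below.

**B.** We prove a last-iterate bound for strongly convex costs under arbitrary bounded averaging errors (Theorem 2). It shows that the lower bound is tight for every $\rho$ (Corollary 1), and it improves the contraction estimate by a factor of order $\sqrt\kappa$ when $\rho\le\mu$. It also shows that the radius $\sqrt\Delta$ is sharp under the hypotheses of [1, Theorem 1] (Corollary 2).

**C.** We show that one vector of memory avoids the lower bound. With the same inner layer, the time-averaged limiting error becomes independent of $L$ (Theorem 3).

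**D.** We give two examples started exactly at the optimum. For $\rho\ge\mu$ and each $K\ge\rho/\mu+2$, there are strongly convex quadratics with error $\Omega(\Delta\sqrt{K\rho/\mu})$ at iteration $K$ (Theorem 4). For convex $L$-smooth costs, the iterates can diverge (Proposition 1).

## II. Notation and Preliminaries

**Notation.** The Euclidean norm on $\mathbb R^n$ is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. Floors act coordinatewise. For $x,y\in(\mathbb R^n)^N$, we write

$$\bar x=\frac1N\sum_i x_i,\qquad \langle x,y\rangle=\frac1N\sum_i x_i^\top y_i,\qquad \|x\|^2=\langle x,x\rangle .$$

A vector of $\mathbb R^n$ is identified with its $N$ copies. We set

$$\tau=\rho/\mu,\qquad \kappa=L/\mu,\qquad \varepsilon=2\sqrt n\,\Delta .$$

**Interpolation.** For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Consider finitely many triples $(x_j,g_j,v_j)$. By [12, Theorem 4], some $f\in\mathcal F_{\mu,L}$ has $\nabla f(x_j)=g_j$ and $f(x_j)=v_j$ for all $j$ if and only if, for all $j,l$,

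$$v_j-v_l-g_l^\top(x_j-x_l)\ \ge\ \frac\mu2|x_j-x_l|^2+\frac{|g_j-g_l-\mu(x_j-x_l)|^2}{2(L-\mu)}. \tag{1}$$

**Quantization.** On a strongly connected digraph, the inner layer [1, Algorithm 2] takes inputs $y_i$ and returns to every node

$$Q_0(y)=\Delta\Big\lfloor \frac1N\sum_i\lfloor y_i/\Delta\rfloor\Big\rfloor . \tag{2}$$

Indeed, the protocol maintains local ratios whose weighted mean is $\frac1N\sum_i\lfloor y_i/\Delta\rfloor$. In each coordinate, it returns $m\Delta$ when all ratios lie in $[m,m+1]$ and at least one is below $m+1$. Note that $Q_0(y)\le\bar y\le Q_0(y)+2\Delta\mathbf 1$. The graph plays no further role.

## III. Problem Formulation

Each of $N\ge2$ nodes holds a differentiable convex cost $f_i:\mathbb R^n\to\mathbb R$. The nodes solve

$$\min_{x_1,\dots,x_N,z}\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\quad x_i=z\ \text{ for all } i. \tag{3}$$

An *instance* is a choice of the costs. We denote its solution by $z^*$ and put $g_i^*=\nabla f_i(z^*)$, so that $\bar g^*=0$.

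Let $x^{[k]}$ collect the local solutions at iteration $k$. Our goal is to determine the supremum of $\limsup_k\|x^{[k]}-z^*\|$ over a class of instances and over all initializations.

## IV. Preliminaries of RC-ALADIN

Node $i$ stores an estimate $\hat z_i$ and a dual variable $\hat\lambda_i$. One iteration of [1, Algorithm 1] is

$$\begin{aligned}
x_i&=\arg\min_v\ f_i(v)+\hat\lambda_i^\top v+\tfrac\rho2|v-\hat z_i|^2, & g_i&=\rho(\hat z_i-x_i)-\hat\lambda_i,\\
\hat z^+&=Q_0(x-g/\rho), & \hat\lambda_i^+&=\rho(x_i-\hat z^+)-g_i .
\end{aligned}$$

Define the state $s_i=\hat z_i-\hat\lambda_i/\rho$ and the message $y_i=x_i-g_i/\rho$. Then $g_i=\nabla f_i(x_i)$, and the iteration becomes

$$s^{[k]}=x^{[k]}+g^{[k]}/\rho,\qquad y^{[k]}=2x^{[k]}-s^{[k]},\qquad s^{[k+1]}=2\hat z^{[k+1]}-y^{[k]}. \tag{4}$$

The first equation determines $x^{[k]}$ uniquely. We write

$$s^*=z^*+g^*/\rho,\qquad y^*=z^*-g^*/\rho,\qquad R=\|s^{[0]}-s^*\|.$$

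The averaging error satisfies

$$e^{[k]}:=\hat z^{[k+1]}-\bar y^{[k]},\qquad |e^{[k]}|\le\varepsilon . \tag{5}$$

The following lemma records what the known contraction argument gives.

**Lemma 1.** *Suppose that all $f_i\in\mathcal F_{\mu,L}$ and that (4) and (5) hold. Then*

$$\limsup_k\|s^{[k]}-s^*\|\le\big(1+\max\{\tau,L/\rho\}\big)\varepsilon,\qquad 
\limsup_k\|x^{[k]}-z^*\|\le\max\Big\{\tau,\frac{L+\rho}{\mu+\rho}\Big\}\varepsilon .$$

*Proof.* By [6, Theorem 1], the map $s\mapsto y$ is Lipschitz with constant $q=\max\{\frac{\rho-\mu}{\rho+\mu},\frac{L-\rho}{L+\rho}\}$. The map $y\mapsto2\bar y-y$ is an isometry taking $y^*$ to $s^*$. Hence

$$\|s^{[k+1]}-s^*\|\le q\|s^{[k]}-s^*\|+2\varepsilon,$$

which gives the first bound. Strong convexity gives $\|x-z^*\|\le\frac{\tau}{1+\tau}\|s-s^*\|$, and the second bound follows. ∎

## V. The Error Floor of Quantized RC-ALADIN

We use the following assumptions.

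**Assumption 1.** *The inner layer returns $\hat z^{[k+1]}=Q(y^{[k]})$ for a fixed map $Q:(\mathbb R^n)^N\to\Delta\mathbb Z^n$. Every coordinate of $Q(y)-\bar y$ has magnitude at most $2\Delta$, and $Q(y+m)=Q(y)+m$ for all $m\in\Delta\mathbb Z^n$.*

**Assumption 2.** *Every $f_i$ is differentiable and $\mu$-strongly convex.*

**Assumption 3.** *Every $f_i$ belongs to $\mathcal F_{\mu,L}$.*

Assumption 1 implies (5). It holds for $Q_0$, and it still holds if either floor in (2) is replaced by a ceiling or by $\lfloor\,\cdot+\frac12\rfloor$. It also covers an ideal inner layer that rounds the exact average once. Assumption 2 is the hypothesis on the costs in [1, Theorem 1].

### A. Lower Bound

We call two runs *identical* if their states, local solutions and messages agree at every iteration, and so do the costs and gradients at those local solutions.

**Theorem 1.** *Let Assumption 1 hold, with $n\ge2$, $\kappa\ge16$ and $\rho>0$. There are two instances satisfying Assumption 3, and an initialization, such that the two runs are identical, the state has period at most two, and the solutions satisfy*

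$$|z^*_+-z^*_-|\ \ge\ \frac{\varepsilon}{100}\max\{\tau,\sqrt\kappa\}. \tag{6}$$

*Moreover:*

*(i) If $\tau\le\sqrt\kappa/20$, the initialization may be prescribed before the instances are chosen.*

*(ii) If $\mu<\rho<L$, then for every bounded set of initializations, one pair of instances works for all initializations in that set, with periodicity from iteration $1$ onward.*

*Proof.* See Appendix I. ∎

Any estimate computed from the run misses one of the two solutions by at least half of (6). This includes averages over time or over nodes, and any stopping rule. Part (ii) shows that a bounded random initialization does not help when $\mu<\rho<L$. For $\kappa\ge400$, parts (i) and (ii) together cover every $\rho<L$.

The term $\sqrt\kappa$ comes from a resonance. Along a direction of curvature much larger than $\rho$, one iteration nearly reverses $s-s^*$. Rounding errors can alternate in step with this reversal. They then sustain a gradient oscillation of order $L\varepsilon$, while the nodes agree exactly and their local solutions move by only $O(\varepsilon)$. Such gradients leave room for the minimizer to lie a distance of order $\sqrt\kappa\,\varepsilon$ to either side.

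**Remark 1.** Standard error feedback [13] does not remove the resonance. Suppose that node $i$ submits $y_i+r_i$ to (2) and stores its own rounding residual as the next $r_i$, starting from $r_i=0$. For $n\ge2$, $\kappa\ge16$ and $\rho\le\sqrt{\mu L}$, there are again two instances satisfying Assumption 3 with identical runs from a suitable initialization. Their solutions are at least $\sqrt\kappa\,\varepsilon/11$ apart. The proof is at the end of Appendix I.

### B. Convergence Analysis

The next theorem controls every iterate and involves no smoothness constant.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 2, every sequence satisfying (4) and (5) obeys*

$$\|x^{[k]}-z^*\|^2\le C\tau\Big(\frac{R^2}{k+1+\tau}+(k+1+\tau)\,\varepsilon^2\Big)\qquad\text{for all }k\ge0. \tag{7}$$

*Proof.* See Appendix II. ∎

Inequality (7) can be restarted at any iteration. Applying it over a window of suitable length matches Theorem 1.

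**Corollary 1.** *Let Assumption 1 hold, with $n\ge2$ and $\kappa\ge16$. For every $\rho>0$,*

$$\frac{\varepsilon}{200}\max\{\tau,\sqrt\kappa\}\ \le\ \sup\,\limsup_k\|x^{[k]}-z^*\|\ \le\ C_1\varepsilon\max\{\tau,\sqrt\kappa\}.$$

*The supremum is over instances satisfying Assumption 3 and over initializations, and $C_1$ is absolute.*

*Proof.* Theorem 1 gives the lower bound. If $\rho\ge\sqrt{\mu L}$, Lemma 1 gives the upper bound $\tau\varepsilon$.

Otherwise, put $T=L/\rho\ge\max\{1,\tau\}$. By Lemma 1, $\|s^{[k]}-s^*\|\le3T\varepsilon$ for all large $k$. Apply (7) from such an iteration over $j=\lceil T\rceil$ steps. Since $T\le j+1+\tau\le4T$, the squared error at iteration $k+j$ is at most $13C\tau T\varepsilon^2=13C\kappa\varepsilon^2$. ∎

**Relaxing Smoothness.** Letting $L\to\infty$ shows that the worst-case floor under Assumption 2 alone is infinite. The analysis in [1] additionally assumes bounded iterates, and for that setting we obtain the following.

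**Corollary 2.** *Let Assumption 1 hold, with $n\ge2$ and $M\ge(1+\tau+16/\tau)\varepsilon$. Over instances satisfying Assumption 2 and runs with $\sup_k\|s^{[k]}-s^*\|\le M$,*

$$\frac1{300}\sqrt{\tau M\varepsilon}\ \le\ \sup\,\limsup_k\|x^{[k]}-z^*\|\ \le\ C_2\sqrt{\tau M\varepsilon},$$

*where $C_2$ is absolute.*

*Proof.* For the upper bound, apply (7) over windows of $\lfloor M/\varepsilon-\tau\rfloor$ steps.

For the lower bound, take $L=\rho(M/\varepsilon-1)$. Then $L/\rho\ge\tau$ and $\kappa\ge\max\{16,\tau M/(2\varepsilon)\}$. The runs of Theorem 1 are periodic, so Lemma 1 gives $\|s^{[k]}-s^*\|\le M$ for every $k$. One of them has limiting error at least $\sqrt\kappa\,\varepsilon/200$. ∎

On these runs, $|\bar y^{[k]}-z^*|\le\|s^{[k]}-s^*\|\le M$. Thus $M$ is an admissible value of the constant $M_z$ in [1]. The square-root dependence on $\Delta$ therefore cannot be improved uniformly under the hypotheses of [1, Theorem 1].

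### C. Algorithm Development

Theorem 1 concerns memoryless rules. We now let each node use its previous estimate when it reads the output of the inner layer. That output identifies a box containing the exact average, and the node moves its estimate only as far as is needed to enter the box. The step is modeled on passive rounding in wave digital filters [11] and on hysteretic quantizers for consensus [14].

> **Algorithm 1: RC-ALADIN with hysteresis**
>
> **Initialization.** A common $\hat z\in\mathbb R^n$ and dual variables with $\sum_i\hat\lambda_i=0$.
>
> **Iteration.** Each node $i$:
> 1. Computes $x_i$, $g_i$ and $y_i$ as in Section IV.
> 2. Obtains $w=Q_0(y)$ from the inner layer.
> 3. Sets $\hat z^+=\min\{\max\{\hat z,w\},\,w+2\Delta\mathbf 1\}$, coordinatewise.
> 4. Sets $\hat\lambda_i^+=\rho(x_i-\hat z^+)-g_i$.

**Theorem 3.** *Under Assumption 2, Algorithm 1 satisfies (4) and (5), and for every $K\ge1$,*

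$$\frac1K\sum_{k=0}^{K-1}\|x^{[k]}-z^*\|^2\le\frac{\tau R^2}{2K}+\tau(\tau+2)\,\varepsilon^2 . \tag{8}$$

*Proof.* See Appendix III. ∎

**Comparison with Previous Works.** Algorithm 1 calls the same inner layer as [1], once per iteration. Under Assumption 3, it keeps the linear contraction estimate in the proof of Lemma 1. By convexity, the running averages of its local solutions also satisfy the bound in (8), which contains neither $L$ nor $M_z$.

At $\rho=\mu$, these averages have limiting error at most $\sqrt3\,\varepsilon$. Without step 3, Theorem 1 forces a worst-case error of order $\sqrt\kappa\,\varepsilon$ for the same averages. As $\rho\to0$, the floor in (8) tends to zero, while that of the original method does not. For $\tau\ge1$, the order $\tau\varepsilon$ is sharp for Algorithm 1, because the fixed point in Case 2 of Appendix I is also a fixed point of step 3.

## VI. Examples Started at the Optimum

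Both examples use the algorithm of [1] with its own rule $Q_0$. They start from the exact primal–dual solution, so $R=0$.

The first shows that rounding builds up the resonance by itself, even for quadratic costs. It also shows that the growth in $k$ of the second term of (7) is necessary.

**Theorem 4.** *Let $N=2$, $n=3$ and $\rho\ge\mu$. Let $K\ge\tau+2$ be an integer and put $L=25\rho K$. There are quadratics $f_1,f_2\in\mathcal F_{\mu,L}$ with a common minimizer $z^*$ such that the run from $\hat z_i=z^*$, $\hat\lambda_i=0$ satisfies*

$$|x_i^{[K]}-z^*|\ge\frac{\Delta\sqrt{\tau K}}{20}=\frac{\Delta\sqrt\kappa}{100}\quad(i=1,2),\qquad |\hat z^{[K+1]}-z^*|\ge\frac{2K-1}{4}\Delta .$$

*Proof.* See Appendix IV. ∎

The second example concerns [1, Corollary 1], which treats convex $L$-smooth costs. It shows that the bound $M_z$ need not exist there. Convergence to a neighborhood can therefore fail unless boundedness is assumed.

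**Proposition 1.** *For all $\rho,L,\Delta>0$, there are identical convex $L$-smooth costs on $\mathbb R$ with a unique minimizer $z^*$ such that the run from $\hat z_i=z^*$, $\hat\lambda_i=0$ has $x_i^{[k]}\to-\infty$ and $f_i(x_i^{[k]})\to\infty$.*

*Proof.* Rescale so that $\Delta=1$. Let $a=\min\{\rho/8,L/2\}$, and let $f_i'(x)$ be $L(x-\frac12)$ clipped to $[-a,a]$. Then $z^*=\frac12$. Put $\beta=2a/\rho\in(0,\frac14]$.

A state $s\le-\frac12$ gives $x=s+\beta/2\le0$ and $y=s+\beta$. Starting from $s^{[0]}=y^{[0]}=\frac12$, we obtain

$$s^{[1]}=-\tfrac12,\qquad s^{[2]}=-\tfrac32-\beta,\qquad s^{[3]}=-\tfrac52 .$$

By induction, $s^{[k+2]}=s^{[k]}-2$ for all $k\ge1$. ∎

## VII. Conclusions and Future Directions

For $n\ge2$ and $\kappa\ge16$, we showed that the worst-case error floor of RC-ALADIN under Assumption 1 is of order $\max\{\rho/\mu,\sqrt\kappa\}\sqrt n\Delta$. With strong convexity and a bound on the iterates alone, its dependence on small $\Delta$ is $\sqrt\Delta$. The dependence on $\kappa$ comes from a rounding resonance, and a local hysteresis step removes it from the time-averaged error.

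Our lower bound does not cover randomized rounding or time-varying $\rho$ and $\Delta$, and we have not optimized the constants. It remains open whether every late iterate of Algorithm 1 obeys a bound independent of $L$.

## Appendix I: Proof of Theorem 1

Write $e(y)=Q(y)-\bar y$. This error has norm at most $\varepsilon$, and it is unchanged when a common lattice vector is added to $y$.

**Case 1: $\tau\le\sqrt\kappa/20$.** Let $s^{[0]}$ be arbitrary.

*The messages.* Put $m=-Q(-s^{[0]})$ and $Y^-=2m-s^{[0]}$. By Assumption 1,

$$Q(Y^-)=m,\qquad 2Q(Y^-)-Y^-=s^{[0]}.$$

Let $Y'=Y^-+\frac\Delta2\mathbf 1$ and

$$d=e(Y')-e(Y^-)=Q(Y')-m-\tfrac\Delta2\mathbf 1 .$$

Every coordinate of $d$ is an odd multiple of $\Delta/2$. Thus $2d\in\Delta\mathbb Z^n$, and $a:=d/2$ satisfies $|a|\ge\varepsilon/8$.

Choose an integer $J$ such that $\ell:=2\rho J$ is within $\rho$ of $(L+\mu)/2$. Set $Y^+=Y^-+(2J-1)d$. The difference $Y^+-Y'=m+2Jd-Q(Y')$ is a lattice vector, so $Q(Y^+)=m+2Jd$.

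*The cycle.* Put $c=m+Jd$ and $b_i=\rho(s_i^{[0]}-m+a)$. Consider costs

$$f_i(x)=\varphi(x-c)+b_i^\top x,\qquad\text{with }\varphi\in\mathcal F_{\mu,L}\text{ and }\nabla\varphi(\pm a)=\pm\ell a. \tag{9}$$

Substitution into (4) gives, in order,

$$\begin{aligned}
x^{[0]}&=c-a, & y^{[0]}&=Y^+, & s^{[1]}&=s^{[0]}+(2J+1)d,\\
x^{[1]}&=c+a, & y^{[1]}&=Y^-, & s^{[2]}&=s^{[0]} .
\end{aligned}$$

Since $\bar s^{[0]}-m=e(Y^-)$, we also have $\bar b=\frac\rho2\big(e(Y^-)+e(Y')\big)$. Hence $|\bar b|\le\rho\varepsilon$.

*The two instances.* Since $\kappa\ge16$,

$$(\ell-\mu)(L-\ell)\ \ge\ \frac{(L-\mu)^2}{4}-\rho^2\ \ge\ \Big(\frac{225}{1024}-\frac1{6400}\Big)L^2\ >\ (0.46L)^2. \tag{10}$$

In particular, $\mu<\ell<L$. As $n\ge2$, we can choose $p\perp a$ with $|p|=0.46\sqrt\kappa\,|a|$. Consider the triples

$$\big(a,\ \ell a,\ \tfrac\ell2|a|^2\big),\qquad \big(-a,\ -\ell a,\ \tfrac\ell2|a|^2\big),\qquad (p,0,0).$$

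The first two come from $\frac\ell2|\cdot|^2\in\mathcal F_{\mu,L}$, so they satisfy (1). For the third triple and either of the first two, in either order, condition (1) reads

$$\ell|a|^2\ge\mu\big(|a|^2+|p|^2\big)+\frac{(\ell-\mu)^2|a|^2+\mu^2|p|^2}{L-\mu}.$$

This is equivalent to

$$\mu L|p|^2\le(\ell-\mu)(L-\ell)|a|^2, \tag{11}$$

which holds by (10).

Let $\varphi_+$ interpolate these triples, and let $\varphi_-$ interpolate them with $-p$ in place of $p$. The two instances (9) have identical runs. Their average gradients at $c+p$ and $c-p$, respectively, equal $\bar b$. Strong convexity gives $|z_\pm^*-(c\pm p)|\le|\bar b|/\mu\le\tau\varepsilon$. Therefore

$$|z_+^*-z_-^*|\ge2\Big(\frac{0.46}{8}-\frac1{20}\Big)\sqrt\kappa\,\varepsilon=0.015\sqrt\kappa\,\varepsilon .$$

This proves (6) in Case 1, and it proves (i).

**Case 2: $\tau>\sqrt\kappa/20$.** Let $Y_i=\frac\Delta2\mathbf 1$ for all $i$. Put $c=Q(Y)$ and $e=c-\frac\Delta2\mathbf 1$, so that $|e|\ge\varepsilon/4$. For $h\in\{\mu,L\}$, take

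$$f_i(x)=\tfrac h2|x-c|^2+\rho\,e^\top(x-c).$$

In both instances, the state $s=c+e$ gives $x=c$ and $y=Y$, so it is fixed. The solutions are $c-\rho e/h$. Their distance is

$$\tau(1-1/\kappa)|e|\ge\tfrac{15}{64}\tau\varepsilon,$$

which implies (6).

**Proof of (ii).** In both cases, the run and the bound (6) depend only on the values and gradients of each $f_i$ at finitely many points. In Case 1, these are $c\pm a$ and one of $c\pm p$. In Case 2, they are $c$ and the minimizer. Keep these triples.

Let $Y$ be the first message of the periodic run, and put $\psi_i(x)=\frac\rho2|x-Y_i|^2$. Add the triples $(x,\nabla\psi_i(x),\psi_i(x))$ for all $x$ with $|x-Y_i|\ge T$.

Any two new triples satisfy (1), because $\psi_i\in\mathcal F_{\mu,L}$. For an old triple and a new one with $|x-Y_i|=t$, in either order, the left side of (1) minus the right side equals

$$\frac{(\rho-\mu)(L-\rho)}{2(L-\mu)}\,t^2+O(t+1).$$

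The $O(\cdot)$ term is uniform in the direction of $x-Y_i$. Thus (1) holds for all pairs once $T$ is large, with one $T$ serving all nodes and both instances.

Apply the interpolation theorem to increasing finite subsets that contain the old triples and have dense union. The gradients of the interpolants are $L$-Lipschitz and are fixed at an old point, as are their values. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to an $f_i\in\mathcal F_{\mu,L}$ that interpolates all the triples.

If $|s_i^{[0]}-Y_i|\ge2T$ for all $i$, then (4) gives $x^{[0]}=(s^{[0]}+Y)/2$ and $y^{[0]}=Y$ in both instances. The run then enters the periodic orbit. Finally, translate both instances by a large lattice vector. By Assumption 1, the orbit is translated by the same vector, and the condition $|s_i^{[0]}-Y_i|\ge2T$ then holds on the whole prescribed bounded set. ∎

**Proof of Remark 1.** Use the formulas of Case 1 with $m=0$, $Y_i^-=\frac\Delta4\mathbf 1$, $s^{[0]}=-Y^-$ and $d=\frac\Delta2\mathbf 1$. Then $Y_i^+=(J-\frac14)\Delta\mathbf 1$ and $b_i=0$.

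Start from the state $s^{[1]}$. The message $Y^-$ produces the output $0$ and the residual $\frac\Delta4\mathbf 1$. The message $Y^+$ then produces the output $J\Delta\mathbf 1=2Jd$ and the residual $0$. So the same cycle occurs, and the solutions are exactly $c\pm p$.

For $\rho^2\le\mu L$, we have $(\ell-\mu)(L-\ell)\ge(\frac{225}{1024}-\frac1{16})L^2>(0.39L)^2$. Thus (11) allows $|p|=0.39\sqrt\kappa\,\varepsilon/8$, and $2|p|\ge\sqrt\kappa\,\varepsilon/11$. ∎

## Appendix II: Proof of Theorem 2

We compare the current iterate with a weighted average of earlier ones, an idea used for subgradient methods in [15], [16]. Here, even and odd iterations are averaged separately.

**Step 1: Change of variables.** Let $Sx=x-2\bar x$, which is an orthogonal involution. Define

$$F(u)=\frac1{N\rho}\sum_i\Big(f_i(z^*+u_i)-f_i(z^*)-(g_i^*)^\top u_i\Big),\qquad h_k=F^*\circ S^k,$$

where $F^*$ is the convex conjugate with respect to $\langle\cdot,\cdot\rangle$. The function $F$ is $1/\tau$-strongly convex with minimum $F(0)=0$. Hence $h_k$ is convex, has a $\tau$-Lipschitz gradient, and has minimum $h_k(0)=0$. It depends only on the parity of $k$.

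Put

$$u_k=S^k(x^{[k]}-z^*),\quad \gamma_k=S^k(g^{[k]}-g^*)/\rho,\quad w_k=S^{k+1}e^{[k]},\quad H_k=h_k(\gamma_k).$$

Then $u_k=\nabla h_k(\gamma_k)$. Since $s^{[k+1]}-s^*=-S(y^{[k]}-y^*)+2e^{[k]}$, we have

$$\gamma_{k+1}+u_{k+1}=\gamma_k-u_k+2w_k. \tag{12}$$

Extend these four sequences by zero to $k<0$, except that $w_{-1}=(\gamma_0+u_0)/2$. Now (12) holds for all integers $k$. Also, $\|w_{-1}\|=R/2$, and $\|w_k\|\le\varepsilon$ for $k\ge0$.

The standard inequalities for smooth convex functions give $\|u_k\|^2/(2\tau)\le H_k\le\langle u_k,\gamma_k\rangle$ and

$$H_k-H_j\le\langle u_k,\gamma_k-\gamma_j\rangle-\frac1{2\tau}\|u_k-u_j\|^2\qquad(j\equiv k \bmod 2). \tag{13}$$

For $k\ge0$, define $A_k\ge0$ by

$$A_k^2=4\sum_{j<k}\langle u_j,\gamma_j\rangle+\|\gamma_k+u_k\|^2=4\sum_{j\le k}\langle u_j,\gamma_j\rangle+\|\gamma_k-u_k\|^2 .$$

Then $A_0=R$, and $A_{k+1}\le A_k+2\varepsilon$ by (12). Consequently,

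$$4\sum_{j\le k}H_j\le(R+2k\varepsilon)^2. \tag{14}$$

**Step 2: Averaging.** Let $\theta=1/(1+\tau)$. For any sequence $a$, define

$$\tilde a_k=\theta\sum_{l\ge0}(1-\theta)^l a_{k-2l},\qquad \delta a_k=\tilde a_k-\tilde a_{k-2}.$$

Then $\delta a_k=\theta(a_k-\tilde a_{k-2})$ and $a_k=\tilde a_k+\tau\,\delta a_k$.

Average (13) over $j=k-2-2l$ with weights $\theta(1-\theta)^l$. Apply Jensen's inequality to the square, multiply by $\theta$, and use $\tau\theta\le1$. This gives

$$\delta H_k\le\langle\tilde u_k+\tau\,\delta u_k,\ \delta\gamma_k\rangle-\tfrac12\|\delta u_k\|^2. \tag{15}$$

Put $D_k=\tilde u_k+\tilde u_{k-1}$ and $\nu_k=\tilde w_{k-1}+\tilde w_{k-2}$. The averaged sequences also satisfy (12), so

$$\delta u_k=D_k-D_{k-1},\qquad \delta\gamma_k=2\nu_k-D_k-D_{k-1}.$$

Direct expansion gives the three identities

$$\begin{aligned}
\langle\delta u_k,\delta\gamma_k\rangle&=\|D_{k-1}-\nu_k\|^2-\|D_k-\nu_k\|^2,\\
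\langle\tilde u_k,D_k+D_{k-1}\rangle&=\|D_k\|^2-\tfrac12\|\delta u_k\|^2+\tfrac12\big(\|\tilde u_k\|^2-2\|\tilde u_{k-1}\|^2+\|\tilde u_{k-2}\|^2\big),\\
\langle\tilde u_k,\nu_k\rangle&=\langle\tilde u_k,\tilde w_{k-1}\rangle-\langle\tilde u_{k-1},\tilde w_{k-2}\rangle+\langle D_k,\tilde w_{k-2}\rangle .
\end{aligned}$$

**Step 3: A Lyapunov function.** Let $G_k=\tilde H_k+\tilde H_{k-1}$ and

$$\mathcal E_k=G_k+\tfrac12\big(\|\tilde u_k\|^2-\|\tilde u_{k-1}\|^2\big)-2\langle\tilde u_k,\tilde w_{k-1}\rangle+\tau\|D_k-\nu_{k+1}\|^2 .$$

Substitute the three identities into (15), and use $\tau(\nu_{k+1}-\nu_k)=w_k-\tilde w_k$. We obtain

$$\mathcal E_k-\mathcal E_{k-1}\le-\|D_k\|^2+2\langle D_k,\tilde w_{k-2}\rangle+\langle w_k-\tilde w_k,\ \nu_k+\nu_{k+1}-2D_k\rangle .$$

For $k\ge0$, each of $w_k,\tilde w_k,\tilde w_{k-1},\tilde w_{k-2}$ has norm at most

$$\omega_k:=\varepsilon+\tfrac12\theta(1-\theta)^{\lfloor k/2\rfloor}R .$$

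It follows that

$$\mathcal E_k-\mathcal E_{k-1}\le-\|D_k\|^2+6\omega_k\|D_k\|+8\omega_k^2\le-\tfrac12\|D_k\|^2+26\omega_k^2. \tag{16}$$

Jensen's inequality gives $2\tau G_k\ge\|\tilde u_k\|^2+\|\tilde u_{k-1}\|^2$. Therefore

$$\begin{gathered}
\tfrac12\big|\|\tilde u_k\|^2-\|\tilde u_{k-1}\|^2\big|\le\sqrt{\tau G_k}\,\|D_k\|\le\tfrac12G_k+\tfrac\tau2\|D_k\|^2,\\
2|\langle\tilde u_k,\tilde w_{k-1}\rangle|\le\tfrac14G_k+8\tau\omega_k^2,\\
\tfrac34\|D_k\|^2-12\omega_k^2\le\|D_k-\nu_{k+1}\|^2\le\tfrac32\|D_k\|^2+12\omega_k^2 .
\end{gathered}$$

With $P_k=G_k+\tau\|D_k\|^2$, these estimates yield

$$\tfrac14P_k-20\tau\omega_k^2\le\mathcal E_k\le2P_k+20\tau\omega_k^2. \tag{17}$$

**Step 4: Summation.** Put $m_k=k+1+4\tau$, so that $m_{k-1}\ge4\tau$ for $k\ge0$. By (16) and (17),

$$m_k\mathcal E_k-m_{k-1}\mathcal E_{k-1}=m_{k-1}(\mathcal E_k-\mathcal E_{k-1})+\mathcal E_k\le2G_k+31m_k\omega_k^2 .$$

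The initial term is $m_{-1}\mathcal E_{-1}=\tau^2\theta^2R^2\le R^2$. Also, $\sum_{j\le k}G_j\le2\sum_{j\le k}H_j$. Summing and using (14) and (17), we get

$$\tfrac14m_kP_k\le R^2+(R+2k\varepsilon)^2+31\sum_{j=0}^km_j\omega_j^2+20\tau m_k\omega_k^2 .$$

Write $\beta_j=\theta^2(1-\theta)^{2\lfloor j/2\rfloor}$, so that $\omega_j^2\le2\varepsilon^2+\beta_jR^2/2$. We have

$$\sum_{j\ge0}m_j\beta_j=\theta^2\sum_{l\ge0}(4l+3+8\tau)(1-\theta)^{2l}\le12 .$$

With $l=\lfloor k/2\rfloor$, we also have $\tau m_k\beta_k\le\theta(2l+2+4\tau)(1-\theta)^{2l}\le5$. Hence

$$P_k\le960\big(R^2/m_k+m_k\varepsilon^2\big).$$

Finally, $u_k=\tilde u_k+\tau(D_k-D_{k-1})$ gives $\|u_k\|^2\le6\tau(P_k+P_{k-1})$, where $P_{-1}=0$. The weight $m_k$ is within an absolute factor of $k+1+\tau$, and so is $m_{k-1}$ for $k\ge1$. Since $\|u_k\|=\|x^{[k]}-z^*\|$, inequality (7) follows. ∎

## Appendix III: Proof of Theorem 3

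Step 3 of Algorithm 1 projects $\hat z^{[k]}$ onto a box of side $2\Delta$ that contains $\bar y^{[k]}$. This gives (5), and the projection inequality gives

$$\langle e^{[k]},\ \hat z^{[k+1]}-\hat z^{[k]}\rangle\le0. \tag{18}$$

Set $e^{[-1]}=0$. For all $k\ge0$, we have $\bar s^{[k]}=\hat z^{[k]}+e^{[k-1]}$ and $\bar y^{[k]}=\hat z^{[k+1]}-e^{[k]}$. Since $2\bar x^{[k]}=\bar s^{[k]}+\bar y^{[k]}$,

$$\hat z^{[k+1]}=\bar x^{[k]}+\tfrac12\big(\hat z^{[k+1]}-\hat z^{[k]}\big)+\tfrac12\big(e^{[k]}-e^{[k-1]}\big).$$

Together with (18), this yields

$$\langle e^{[k]},\hat z^{[k+1]}-z^*\rangle\le\varepsilon\|x^{[k]}-z^*\|+\varepsilon^2 .$$

The zero-mean parts of $s^{[k+1]}-s^*$ and $y^{[k]}-y^*$ are opposite. Using this and strong convexity, we obtain

$$\begin{aligned}
\|s^{[k+1]}-s^*\|^2&=\|y^{[k]}-y^*\|^2+4\langle e^{[k]},\hat z^{[k+1]}-z^*\rangle\\
&\le\|s^{[k]}-s^*\|^2-\tfrac4\tau\|x^{[k]}-z^*\|^2+4\varepsilon\|x^{[k]}-z^*\|+4\varepsilon^2\\
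&\le\|s^{[k]}-s^*\|^2-\tfrac2\tau\|x^{[k]}-z^*\|^2+(2\tau+4)\varepsilon^2 .
\end{aligned}$$

Summing over $0\le k<K$ proves (8). ∎

## Appendix IV: Proof of Theorem 4

Rescale so that $\Delta=1$. Let $z^*=(\frac14,\frac34,\frac34)$, and use the orthonormal basis

$$a=(1,0,0),\qquad b=(0,1,-1)/\sqrt2,\qquad c=(0,1,1)/\sqrt2 .$$

Choose $\alpha$ with $\sin\alpha=\kappa^{-1/2}$, where $\kappa=25\tau K$. Put $\sigma_1=1$ and $\sigma_2=-1$. Define $f_i(x)=\frac12(x-z^*)^\top B_i(x-z^*)$, where $B_i$ has eigenvalues $L$, $\mu$ and $\rho$ along

$$a\cos\alpha-\sigma_ib\sin\alpha,\qquad a\sin\alpha+\sigma_ib\cos\alpha,\qquad c,$$

respectively. Let $\xi_k=(-1)^k(2k-1)/4$, and note that $\frac14+\xi_k$ is an integer. We prove by induction that

$$\hat z^{[k+1]}=\big(\tfrac14+\xi_k,\ 0,\ 0\big)\qquad(0\le k\le K). \tag{19}$$

Assume (19) for all indices below $k$.

*The local response.* Let $v$ be one of the first two eigenvectors of $B_i$, with eigenvalue $h$. Put $r=\rho/h$, $\omega=v^\top a$ and $G_j=v^\top g_i^{[j]}/\rho$. The $v$-components of $x_i^{[j]}-z^*$, $s_i^{[j]}-z^*$ and $y_i^{[j]}-z^*$ are $rG_j$, $(r+1)G_j$ and $(r-1)G_j$.

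By (4), $G_0=0$ and $(r+1)G_{j+1}=2\omega\xi_j-(r-1)G_j$ for $j<k$. With $\eta=(r-1)/(r+1)$, the solution is

$$G_k=(-1)^{k+1}\omega\Big(\frac k2-\frac{r+2}{4}\big(1-\eta^k\big)\Big). \tag{20}$$

*The first coordinate.* Summing over the two eigenvectors, for which $\sum\omega^2=1$, gives

$$a^\top y_i^{[k]}-\big(\tfrac14+\xi_k\big)=(-1)^{k+1}\sum\omega^2\,\Psi_k(r), \tag{21}$$

where

$$\Psi_k(r)=\frac{rk}2-\frac14-\frac{(r-1)(r+2)}4\big(1-\eta^k\big).$$

At $r=0$, the value $(-1)^{k+1}\Psi_k(0)$ is $\frac14$ for even $k$ and $\frac34$ for odd $k$. We claim that $|\Psi_k(r)-\Psi_k(0)|\le3rk$. This is clear for $k=0$, so let $k\ge1$.

- If $r\le1$, then $|\eta^k-(-1)^k|\le2rk$ and $|(r-1)(r+2)+2|\le2r$. The difference is at most $rk/2+rk+r$.
- If $r\ge1$, then $0\le1-\eta^k\le2k/(r+1)$, so $\Psi_k(r)+\frac14\in[0,rk/2]$. Since $\Psi_k(0)+\frac14\in\{0,1\}$, the difference is at most $rk$.

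We have $\sum\omega^2r\le2\tau/\kappa=2/(25K)$. Thus (21) is within $6/25$ of $\frac14$ or $\frac34$, and it lies in $(0,1)$. Both nodes therefore round their first coordinate down to $\frac14+\xi_k$.

*The other coordinates.* Along $c$, the curvature is $\rho$, so $c^\top(y_i^{[k]}-z^*)=0$. By (20), the $b$-components of $y_1^{[k]}-z^*$ and $y_2^{[k]}-z^*$ are opposite. In each of coordinates 2 and 3, the two messages are therefore $\frac34+t$ and $\frac34-t$ for some $t$. The sum of their floors is $0$ or $1$, so (2) returns $0$. This proves (19).

The bound on $\hat z^{[K+1]}$ follows from (19). For the eigenvector of curvature $\mu$, we have $r=\tau\ge1$ and $0\le\eta<1$. Since $K\ge\tau+2$, equation (20) gives

$$|x_i^{[K]}-z^*|\ge\frac{\tau}{\sqrt\kappa}\Big(\frac K2-\frac{\tau+2}4\Big)\ge\frac{\tau K}{4\sqrt\kappa}=\frac{\sqrt{\tau K}}{20}.$$

This completes the proof. ∎
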